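\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\Var}{\operatorname{Var}}

\title{Mixing of basic moves on bounded contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rapallo and Yoshida proved that the basic moves connect the two-way tables with given margins whenever each cell has a positive upper bound. Under the same hypothesis we bound the mixing time of the Markov chain built on these moves. Take $I\times J$ tables with arbitrary margins and arbitrary cell bounds between $1$ and $B$, and put $N=\max\{I,J,B\}$. For the hypergeometric distribution, used in the exact test of no-three-way interaction, the chain mixes in $N^{O(1)}$ steps from every starting table. For the uniform distribution it mixes in $N^{O(\log\min\{I,J\})}$ steps. The first bound extends to real-rooted cell weights and the second to log-concave ones. Whether the logarithm can be removed is left open.

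{\bf keywords}: Markov subbasis, mixing time, Lorentzian polynomial
\end{abstract}

\section{Introduction}

An exact conditional test compares an observed contingency table with the other tables of its fiber, that is, those with the same sufficient statistic. The method of Diaconis and Sturmfels \cite{DS} explores the fiber by a Markov chain. Its moves have to connect the fiber, and the chain has to approach its stationary distribution in a reasonable time.

Upper bounds on the cells occur, for example, when the counts are binomial responses. A Markov basis valid for all bounds is then very large. Rapallo and Yoshida \cite[Theorem 3]{RY} showed that for two-way tables the basic $2\times2$ moves suffice as soon as all bounds are positive. This extends Ryser's theorem on zero-one tables \cite{Ry}, but gives no rate of convergence.

Rates are known in special cases. For the uniform distribution on unbounded tables, see \cite{He} for two rows and \cite{CDGJM} for a heat-bath chain with a fixed number of rows. For uniform zero-one tables, rapid mixing was conjectured by Kannan, Tetali and Vempala \cite{KTV}. It was proved for stable margins (see \cite{Er}) and then for all margins, with the sharp spectral gap, by Fu, Qin and Wang \cite{FQW}. That is the closest earlier result. Its proof uses the symmetry among the cells, which unequal bounds destroy. Bounded tables can also be counted and sampled by other algorithms \cite{JSV,CDR}, by now in full generality \cite{OA2,CL}. Those results do not bound the mixing time of the basic moves.

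In this paper we make the theorem of Rapallo and Yoshida quantitative, with no further assumption on the bounds, the margins or the dimensions. Let the bounds satisfy $1\le b_{ij}\le B$ and let $N=\max\{I,J,B\}$. The target distributions fall into two classes:
\begin{enumerate}
\item[(i)] real-rooted weights, such as the hypergeometric law $\sigma(x)\propto\prod\binom{b_{ij}}{x_{ij}}$, for which Theorem \ref{thm1} gives mixing time $N^{O(1)}$;
\item[(ii)] general log-concave weights, such as the uniform law, for which Theorem \ref{thm2} gives mixing time $N^{O(\log\min\{I,J\})}$.
\end{enumerate}
For other weights, $N$ must also bound the ratios of consecutive weights in a cell.

Unequal bounds create a difficulty that zero-one tables do not have. In a zero-one table a unit can always be moved, within some column, from a row with a larger sum to a row with a smaller one. With unequal bounds the margins no longer tell which transfers are possible. We therefore first prove inequalities that ignore a small exceptional set of tables, and then remove the error term by restricting the cells to two values, one at a time.

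Section \ref{sec2} defines the chain and collects the facts we use. Section \ref{sec3} proves the inequality with an error term for real-rooted weights. Section \ref{sec4} removes the error term and settles case (i). Section \ref{sec5} treats case (ii) and closes with two examples and an open problem.

\section{Bounded tables and the basic-move chain}\label{sec2}

Let $V$ be the set of all lines, that is, rows and columns. Write $e_v$ for the unit vectors of $\Z^V$ and $E_{ij}$ for the array with a single $1$, in the cell $(i,j)$. The linear map $T$ defined by $TE_{ij}=e_i-e_j$ records the row sums and the negatives of the column sums. Distances between arrays are $\ell_1$ distances.

\begin{definition}
A \emph{model} assigns to each cell an integer bound $b_{ij}\ge1$ and positive weights $w_{ij}(0),\dots,w_{ij}(b_{ij})$ with $w_{ij}(k)^2\ge w_{ij}(k-1)w_{ij}(k+1)$. It is \emph{real-rooted} if every polynomial $\sum_kw_{ij}(k)t^k$ has only real zeros. It has \emph{size at most} $N$, where $N\ge2$, if $I,J,b_{ij}\le N$ and consecutive weights of a cell differ by a factor of at most $N$ when $b_{ij}\ge2$, and at most $2N$ when $b_{ij}=1$.
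\end{definition}

All models below have size at most $N$. We write $a\lesssim a'$ if $a\le N^ca'$ for an absolute constant $c$.

An integer array $x$ is \emph{feasible} if $0\le x_{ij}\le b_{ij}$ in all cells. Its weight is $w(x)=\prod w_{ij}(x_{ij})$, and the weight of a set is the sum over its elements. Let $\Omega(d)$ be the set of feasible $x$ with $Tx=d$, and let $Z(d)=w(\Omega(d))$. For a nonempty fiber $\F=\Omega(d)$ we put
\[
Z=Z(d),\quad \sigma=w/Z,\quad \Omega_{uv}=\Omega(d+e_u-e_v),\quad Z_{uv}=w(\Omega_{uv}).
\]
We reserve the word \emph{table} for the elements of $\F$. If $S$ is a set of feasible arrays, $S^*$ denotes the set of feasible arrays within distance $40$ of $S$. An array has polynomially many such neighbors, and their weights are within a polynomial factor of its own. Hence
\begin{equation}\label{nbhd}
w(S^*)\lesssim w(S).
\end{equation}

A \emph{loop} of degree $\ell\ge2$ is an array
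\begin{equation}\label{loop}
\mathbf m=\sum_{n=0}^{\ell-1}\bigl(E_{i_{n+1}j_n}-E_{i_nj_n}\bigr),
\end{equation}
with distinct rows $i_n$, distinct columns $j_n$, and indices modulo $\ell$. The \emph{basic moves} are the loops of degree $2$. The \emph{basic-move chain} is the lazy Diaconis--Sturmfels chain. With probability $1/2$ it stays at $x$. Otherwise it draws a basic move $\mathbf m$ uniformly and, if $x+\mathbf m$ is feasible, goes there with probability $\min\{1,w(x+\mathbf m)/w(x)\}$.

A subset $A\subseteq\F$ splits the fiber into two \emph{sides}, $A$ and $A^c$. Let $\partial A$ be the set of tables joined by a basic move to a table on the other side, and let $m(A)=\min\{w(A),w(A^c)\}$.

\begin{definition}
A model has \emph{expansion} $\gamma$ if $w(\partial A)\ge\gamma\,m(A)$ for all fibers $\F$ and all $A\subseteq\F$.
\end{definition}

The theorem of \cite{RY} says precisely that every model has some positive expansion.

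\begin{lemma}\label{mix}
If the model has expansion $\gamma\in(0,1]$, then the inverse spectral gap of the basic-move chain is $\lesssim\gamma^{-2}$. From any start, the chain is within total variation distance $\varepsilon\le1/2$ of $\sigma$ after $\lesssim\gamma^{-2}\log(1/\varepsilon)$ steps.
\end{lemma}
\begin{proof}
Each feasible basic move is made with probability $\gtrsim1$, so the conductance is $\gtrsim\gamma$. The gap is at least half the squared conductance, and the mixing time is at most the inverse gap times $\log(1/(\varepsilon\min\sigma))$, rounded up \cite[Chapters 12 and 13]{LP}. Finally, $\log(1/\min\sigma)\lesssim1$.
\end{proof}

We need a local form of the connectivity theorem. Its proof is the classical splitting of a loop along a chord; compare \cite{AT}.

\begin{lemma}\label{short}
Two tables $x,y\in\F$ are joined in $\F$ by at most $\|x-y\|_1/2$ basic moves. In particular, if they lie on opposite sides, then $x$ is within distance $2\|x-y\|_1$ of $\partial A$.
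\end{lemma}
\begin{proof}
The circulation $y-x$ is a sum of loops that agree with it in sign. So it suffices to realize a feasible step $x\to x+\mathbf m$, with $\mathbf m$ as in \eqref{loop}, by $\ell-1$ basic moves. If $\ell\ge3$, then $\mathbf m$ is the sum of a basic move and a loop of degree $\ell-1$ whose supports meet only in $(i_0,j_1)$, where they have opposite signs. Since $b_{i_0j_1}\ge1$, one of the two can be applied first. Induction on $\ell$ finishes the proof.
\end{proof}

The definition of $Z(d)$ makes sense for any loopless directed multigraph on $V$ whose arcs carry positive log-concave weights on finite integer intervals. One-point intervals are allowed, so cells may be frozen. The next lemma holds in this generality. It follows from \cite{BH}, applied to tables as in \cite{BLP}.

\begin{lemma}\label{sig}
For every $d$, the matrix $M=(Z(d+e_u+e_v))_{u,v\in V}$ has at most one positive eigenvalue. Moreover:
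\begin{enumerate}
\item[(a)] if $M_{cc}>0$ and $\alpha^\top Me_c=0$, then $\alpha^\top M\alpha\le0$;
\item[(b)] $k\mapsto Z(d+k(e_u-e_v))$ is log-concave and its support is an interval;
\item[(c)] $Z_{uv}Z_{vv'}\le2ZZ_{uv'}$ for all $u,v,v'\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
A homogeneous polynomial $\sum c_\beta t^\beta$ is called denormalized Lorentzian if $\sum c_\beta t^\beta/\beta!$ is Lorentzian. Its support is then M-convex, and each matrix $(c_{\beta+e_u+e_v})_{u,v}$ with $\beta\ge0$ has at most one positive eigenvalue \cite[Theorem 2.25]{BH}. The class contains the bivariate forms whose coefficients are nonnegative and log-concave without internal zeros, and it is closed under products \cite[Example 2.26, Corollary 3.8]{BH}.

Up to a shift of the exponent, $Z(d)$ is a coefficient of
\[
\prod_vt_v^2\prod_{(i,j)}\sum_kw_{ij}(k)\,t_i^kt_j^{b_{ij}-k}.
\]
The first factor ensures that $\beta\ge0$ whenever $M\ne0$. This proves the first claim and (a). The principal $2\times2$ minors and M-convexity give (b).

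If $M_{cc}>0$, the matrix $Q_{aa'}=M_{ac}M_{a'c}-M_{cc}M_{aa'}$ is positive semidefinite by (a). Thus $-Q_{aa'}\le(Q_{aa}Q_{a'a'})^{1/2}\le M_{ac}M_{a'c}$, that is, $M_{cc}M_{aa'}\le2M_{ac}M_{a'c}$. This is trivial if $M_{cc}=0$. For (c), replace $d$ by $d-e_v-e_{v'}$ and take $(a,a',c)=(u,v',v)$.
\end{proof}

\section{Loop moves and real-rooted weights}\label{sec3}

\begin{proposition}\label{weak1}
Let $A\subseteq\F$ in a real-rooted model.
\begin{enumerate}
\item[(a)] If all bounds equal $1$, then $m(A)\lesssim w(\partial A)$.
\item[(b)] For any bounds and any $K\ge2$, we have $\sigma(A)\sigma(A^c)\lesssim K\sigma(\partial A)+1/K$.
\end{enumerate}
\end{proposition}

Part (a) will be the base of an induction; for equal weights it follows from \cite{FQW}. The proof uses the complementary encoding of Jerrum and Sinclair \cite{JS} and two lemmas. The first is a mountain climbing argument, a device that Dyer, Jerrum and M\"uller \cite{DJM} used for the switch chain on perfect matchings. For a table $x$ and a row $i$, put $g_x(i)=\sum_jx_{ij}/b_{ij}$. For a loop \eqref{loop}, put
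\[
x^{st}=x+\sum_{n=s}^{t-1}\bigl(E_{i_{n+1}j_n}-E_{i_nj_n}\bigr).
\]

\begin{lemma}\label{climb}
Suppose that $x$ and $x+\mathbf m$ are tables on opposite sides. There are $s,t$ with $0<t-s<\ell$ such that, for $u=i_t$ and $v=i_s$,
\[
x^{st}\in\Omega_{uv}\cap(\partial A)^*,\qquad g_x(u)\le g_x(v),\qquad x\in(\Omega_{uv})^*.
\]
\end{lemma}
\begin{proof}
Write $g_n=g_x(i_n)$ and choose $p<q<p+\ell$ with $g_p$ minimal and $g_q$ maximal. Consider the lattice points $(s,t)$ of the rectangle $[q-\ell,p]\times[p,q]$. Each $x^{st}$ is feasible and lies in $\Omega_{i_ti_s}$. It equals $x$ at $(p,p)$ and $x+\mathbf m$ at $(q-\ell,q)$. Call these two points terminal. At all other points $0<t-s<\ell$.

If $g_t\ge g_s$, then $x^{st}$ is within distance $2$ of $\F$. Indeed, at a nonterminal point row $i_t$ has gained a unit and row $i_s$ has lost one. So in some column the ratio of entry to bound is strictly larger in row $i_t$ than in row $i_s$, and a unit can be moved back in that column.

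Let $P$ be the lattice path along the sides $t=p$ and $s=q-\ell$. We have $g_t\le g_s$ on $P$, and $g_t\ge g_s$ on the other two sides. Add to $P$, modulo $2$, the boundaries of all unit squares of the rectangle whose four corners satisfy $g_t\le g_s$. The resulting edge set has odd degree exactly at the terminal points, so it contains a path between them. All points of this path satisfy $g_t\le g_s$. Each of its edges lies either on one of the other two sides or on a square having a corner with $g_t>g_s$. Hence each array along the path is within distance $6$ of a table.

Choose such tables, taking $x$ and $x+\mathbf m$ at the ends. Two consecutive ones lie on opposite sides, at distance at most $14$. By Lemma \ref{short} the two corresponding arrays lie in $(\partial A)^*$. At least one of them is nonterminal, and it gives $s$ and $t$.

It remains to show that $x\in(\Omega_{uv})^*$. If some column has $x_{vj}>0$ and $x_{uj}<b_{uj}$, move a unit from $v$ to $u$ there. Otherwise $x_{vj}/b_{vj}\le x_{uj}/b_{uj}$ for all $j$, and $g_x(u)\le g_x(v)$ forces equality. In each column, rows $u$ and $v$ are then both zero or both at their bounds. Now $x_{vj_s}>0$ and $x_{vj_{s-1}}=0$, so there is $n$ with $x_{vj_{n-1}}>0$ and $x_{vj_n}=x_{uj_n}=0$. Since $x_{i_nj_n}>0$, the row $i_n$ differs from $u$ and $v$. Move a unit from $v$ to $i_n$ in column $j_{n-1}$, and a unit from $i_n$ to $u$ in column $j_n$. The result lies in $\Omega_{uv}$.
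\end{proof}

A \emph{heap} on a multigraph is a partition of its edges into simple cycles, together with a linear order, at each vertex, of the cycles through that vertex. These orders must all be induced by some linear order of the cycles. Two parallel edges count as a cycle. A heap \emph{fits} an orientation if all its cycles are directed. The next lemma is the correspondence of Cartier and Foata \cite{CF}, also known as cycle popping \cite{Wi}.

\begin{lemma}\label{heap}
If an orientation has in-degree and out-degree $\delta_v$ at each vertex $v$, then exactly $\prod_v\delta_v!$ heaps fit it.
\end{lemma}
\begin{proof}
A fitting heap orders the outgoing arcs at each vertex. Every choice of such orders arises in this way: follow first arcs until a cycle closes, delete that cycle, and repeat. Suppose two heaps give the same orders. Let $C$ be the earliest cycle of the first heap, and let $C'$ be the earliest cycle of the second that meets $C$. At a common vertex both use the first arc, which leads to another common vertex. So $C=C'$. Delete this cycle and use induction.
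\end{proof}

\begin{proof}[Proof of Proposition \ref{weak1}]
After rescaling, $\sum_kw_{ij}(k)t^k$ is a product of $b_{ij}$ factors $1+\theta t$ with $\theta>0$. Join $i$ to $j$ by $b_{ij}$ parallel edges carrying these numbers $\theta$. An edge set $X$ has an array of counts $[X]$ and a product weight $\theta(X)$, and $\sum_{[X]=x}\theta(X)=w(x)$.

Given edge sets $X,Y$, orient $X\setminus Y$ from rows to columns and $Y\setminus X$ from columns to rows. Let $2\delta_v$ be the degree of $v$ in $X\triangle Y$. A \emph{triple} consists of $X,Y$ with $[X],[Y]\in\F$ and a heap that fits this orientation. Give it the weight $\theta(X)\theta(Y)/\prod\delta_v!$. By Lemma \ref{heap}, the triples with $[X]\in A$ and $[Y]\in A^c$ have total weight $w(A)w(A^c)$.

For every heap fix a compatible listing $C_1,C_2,\dots$ of its cycles, independently of any orientation. Let $X_k=X\triangle C_1\triangle\cdots\triangle C_k$, and define $Y_k$ likewise. For a triple with $[X]\in A$ and $[Y]\in A^c$, take the first $k$ with $[X_k]\notin A$. Then $C_k$ has length at least $4$ and changes $x=[X_{k-1}]$ by a loop. Lemma \ref{climb} gives a subpath $P$ of $C_k$ from a row $v$ to a row $u$. The sets $X'=X_{k-1}\triangle P$ and $Y'=Y_{k-1}\triangle P$ satisfy
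\[
[X']\in\Omega_{uv}\cap(\partial A)^*,\qquad [Y']\in\Omega_{vu},\qquad \theta(X')\theta(Y')=\theta(X)\theta(Y).
\]

We claim that the triples leading to a given pair $(X',Y')$ have total weight $\lesssim\theta(X')\theta(Y')$. In the orientation defined by $(X',Y')$, the cycle $C_k$ consists of two paths from $u$ to $v$, and the other cycles are directed. Add two labeled arcs from $v$ to $u$. Replace $C_k$ in the listing by two cycles: $P$ closed by the first new arc, and $C_k\setminus P$ closed by the second. This gives a heap that fits the enlarged orientation. It determines the original heap, $k$ and $P$, and hence the triple. By Lemma \ref{heap} there are at most $(\delta_u+1)(\delta_v+1)\prod_{v'}\delta_{v'}!$ possibilities, which proves the claim.

(a) Here $g_x$ is the row sum. Since $g_x(u)\le g_x(v)$, row $v$ of $[Y']$ has a larger sum than row $u$. A unit can be moved from $v$ to $u$, so $[Y']\in\F^*$. The claim and \eqref{nbhd} give $w(A)w(A^c)\lesssim w(\partial A)Z$. Now use $w(A)w(A^c)\ge m(A)Z/2$.

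(b) Call a table exceptional if it lies in $(\Omega_{uv})^*$ for some $u,v$ with $Z_{vu}>KZ$. For such $u,v$, Lemma \ref{sig}(b) gives $Z_{uv}\le Z/K$. So the exceptional tables have weight $\lesssim Z/K$. For each fixed $k\le N^3$, replacing $(X,Y)$ by $(X_{k-1},Y_{k-1})$ is a weight-preserving injection on triples. Thus the triples for which $x$ is exceptional have weight $\lesssim Z^2/K$. For the remaining ones $Z_{vu}\le KZ$, by the last assertion of Lemma \ref{climb}. By the claim and \eqref{nbhd}, they have weight $\lesssim w(\partial A)\,KZ$.
\end{proof}

\section{Polynomial mixing for hypergeometric tables}\label{sec4}

\begin{theorem}\label{thm1}
There is an absolute constant $c$ such that every real-rooted model of size at most $N$ has expansion $N^{-c}$. On each of its fibers, from every starting table, the basic-move chain is within total variation distance $\varepsilon\le1/2$ of $\sigma$ after $N^c\log(1/\varepsilon)$ steps.
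\end{theorem}

The proof rests on the next proposition, a discrete localization argument in the spirit of \cite{LS}. To \emph{narrow} a cell with $b_{ij}\ge2$ is to restrict it to two consecutive values, possibly halve one or both of their weights, and relabel the values as $0,1$. Narrowing keeps the size at most $N$ and preserves real-rootedness.

\begin{proposition}\label{boost}
Let $H\ge1$, and consider a class of models that is closed under narrowing. Suppose that for all its models, all fibers, all $A$ and all $K\ge2$,
\begin{equation}\label{weak}
\sigma(A)\sigma(A^c)\lesssim HK^3\sigma(\partial A)+1/K.
\end{equation}
Then $m(A)\lesssim H\,w(\partial A)$ throughout the class. The implied exponent depends only on the one in \eqref{weak}.
\end{proposition}
\begin{proof}
Assume $m=m(A)=w(A)>0$. The left side of \eqref{weak} is at least $m/(2Z)$. If $N^{c_0}$ is the implied factor, the choice $K=4N^{c_0}Z/m$ gives
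\begin{equation}\label{bal}
m\lesssim H(Z/m)^3\,w(\partial A).
\end{equation}
Let $\epsilon=1/(2N^2)$, and let $n$ be the number of cells with bound at least $2$. We prove by induction on $n$ that
\[
w(\partial A)\ge N^{-c}H^{-1}(1-\epsilon)^n\,m
\]
for a sufficiently large constant $c$. This suffices, since $(1-\epsilon)^n\ge1/2$. The case $n=0$ is Proposition \ref{weak1}(a).

Pick a cell with bound at least $2$, and let $z_k$ be the weight of the tables having the value $k$ there. By Lemma \ref{sig}(b), applied to the other cells, $(z_k)$ is log-concave without internal zeros. Put $\tau=\epsilon m/(N+1)$. The values with $z_k\ge\tau$ form a nonempty interval $[k_0,k_1]$, and the other values carry weight at most $\epsilon m$. If $k_0=k_1$, narrow the cell to $k_0$ and a neighboring value, without halving, and apply the induction hypothesis.

Otherwise, for $k_0\le k<k_1$, let $\mathcal M_k$ be the model with the cell narrowed to $\{k,k+1\}$, where the weights of values strictly between $k_0$ and $k_1$ are halved. The weights of these models add up to $w$ on the tables with value in $[k_0,k_1]$. The boundary of $A$ in each of them is contained in $\partial A$. If one side is weakly lighter in every $\mathcal M_k$, then the numbers $m(A)$ of these models add up to at least $(1-\epsilon)m$. In that case we add the inequalities given by induction.

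In the remaining case there is $k$ such that $A$ is weakly heavier in one of $\mathcal M_{k-1},\mathcal M_k$ and weakly lighter in the other. The model in which $A$ is heavier has total weight at most $2m$, so $z_k\le4m$. Then $z_{k\pm1}\le z_k^2/\tau\lesssim m$, and both models have total weight $\lesssim m$. One side has weight at least $\tau/2$ among the tables with value $k$. That side has weight at least $\tau/4\gtrsim m$ in both models, and it is the lighter side in one of them. Inequality \eqref{bal} for that model gives $m\lesssim Hw(\partial A)$, with an exponent that does not depend on $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Proposition \ref{weak1}(b), the real-rooted models satisfy \eqref{weak} with $H=1$. Apply Proposition \ref{boost} and Lemma \ref{mix}.
\end{proof}

\begin{example}\rm
Consider $I\times J\times2$ tables $(n_{ijk})$ under no-three-way interaction, with all $n_{ij+}\ge1$. Given the two-way margins, the first layer is a bounded table with $b_{ij}=n_{ij+}$ and weights $\binom{b_{ij}}{k}$. The cell polynomials are $(1+t)^{b_{ij}}$. So the chain used for the exact test mixes in time polynomial in $I$, $J$ and $\max n_{ij+}$, whatever the other margins are.
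\end{example}

\section{Quasi-polynomial mixing for log-concave weights}\label{sec5}

The uniform weights are not real-rooted once a bound exceeds $1$. The following theorem covers them.

\begin{theorem}\label{thm2}
There is an absolute constant $c$ such that the conclusions of Theorem \ref{thm1} hold for every model of size at most $N$ with $I,J\ge2$, with the exponent $c$ replaced by $c\log\min\{I,J\}$.
\end{theorem}

We prove \eqref{weak} with an $H$ that comes from subtables having about half as many columns. Put $\eta=N^{-4}$ and multiply each $w_{ij}(k)$ by $\exp(-\eta k^2)$. The weight of every array changes by at most a constant factor, which is harmless for \eqref{weak} and for expansion. In Propositions \ref{transport} and \ref{row}, and in the proof of Proposition \ref{weak2}, we use these modified weights. They satisfy
\begin{equation}\label{strict}
w_{ij}(k-1)w_{ij}(k+1)\le(1-\eta)w_{ij}(k)^2.
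\end{equation}

The first tool compares two neighboring fibers. Its proof carries a balanced signed measure through successive conditionings and controls it by a form with one positive eigenvalue. This idea is borrowed from the transport argument of \cite{OA1}; see \cite{CL} for a related Poincar\'e inequality.

Freeze any set of cells at feasible values, and let $\Omega'(\cdot)$ be the part of $\Omega(\cdot)$ with these values. Fix $D\in\Z^V$ and distinct $p,q\in V$, and put
\[
\Gamma_v=\Omega'(D+e_v),\qquad G_v=w(\Gamma_v),\qquad G^v=w\bigl(\Omega'(D+e_p+e_q-e_v)\bigr).
\]
A \emph{link} at a free cell $(i,j)$ is a pair $x\in\Gamma_j$, $x+E_{ij}\in\Gamma_i$.

\begin{proposition}\label{transport}
Let $G_pG_q>0$. Let $f$ be a function on $\bigcup_v\Gamma_v$, with $w$-weighted means $\bar f_p$ on $\Gamma_p$ and $\bar f_q$ on $\Gamma_q$. Then
\[
(\bar f_p-\bar f_q)^2\lesssim\sum_{(i,j)\text{ free}}\frac{\min\{G^i,G^j\}}{G_pG_q}\sum_{\text{links at }(i,j)}w(x)\bigl(f(x+E_{ij})-f(x)\bigr)^2.
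\]
\end{proposition}
\begin{proof}
Extend $f$ by zero. To avoid vanishing denominators, join one vertex to all the others by auxiliary arcs with weights $\epsilon^{|k|}$ on a long interval centered at $0$. Let $\zeta(\cdot)$ be the function $Z(\cdot)$ of these arcs alone. It is positive at all the arguments below, and tends to the indicator of $0$ as $\epsilon\to0$. We prove the inequality with $\zeta(d'-Tx)$ in place of the indicator of $Tx=d'$ in every sum, and then let $\epsilon\to0$.

List the $n$ free cells. For an assignment $y$ of the first $t$ of them, let $w(y)$ be the product of their weights. With sums over the feasible arrays $x$ that extend $y$ and the frozen values, put
\begin{align*}
z_v(y)&=\sum_x\tfrac{w(x)}{w(y)}\,\zeta(D+e_v-Tx),\\
F_v(y)&=\sum_x\tfrac{w(x)}{w(y)}\,\zeta(D+e_v-Tx)f(x),\\
M^c_{uv}(y)&=\sum_x\tfrac{w(x)}{w(y)}\,\zeta(D+e_u+e_v-e_c-Tx)\qquad(c\in V).
\end{align*}
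Lemma \ref{sig} applies to $M^c(y)$, and $M^c(y)e_c=z(y)>0$.

We construct vectors $\alpha(y)\perp z(y)$, starting from $\alpha(\emptyset)=e_p/G_p-e_q/G_q$. Let $(i,j)$ be the $t$-th cell, with weights $w_0,\dots,w_b$, and let $y$ have length $t-1$. Put $s_k=z_j(y,k)=z_i(y,k+1)$. Define $\varphi_{-1}=\varphi_b=0$ and
\[
\varphi_k=\frac1{s_k}\sum_{l\le k}w_l\,\alpha(y)\cdot z(y,l)\quad(0\le k<b),
\]
\[
\alpha(y,k)=\alpha(y)+\frac{\varphi_{k-1}e_i-\varphi_ke_j}{w_k}.
\]
Since $\sum_kw_kz(y,k)=z(y)\perp\alpha(y)$, we get $\alpha(y,k)\perp z(y,k)$ for all $k$.

Let $S_t=\sum_yw(y)\,\alpha(y)\cdot F(y)$, summed over $y$ of length $t$. Then $S_0=\bar f_p-\bar f_q$. Also $S_n=0$, because $F(y)$ is a multiple of $z(y)$ when $y$ is complete. By construction,
\[
S_{t-1}-S_t=\sum_{x:\,x_{ij}<b}w(x)\,\zeta(D+e_j-Tx)\,\frac{\varphi_k}{w_k}\bigl(f(x)-f(x+E_{ij})\bigr),
\]
where $(y,k)$ is the initial part of $x$. By the Cauchy--Schwarz inequality it is enough to prove that
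\begin{equation}\label{energy}
\sum_yw(y)\sum_{k<b}\frac{s_k\varphi_k^2}{w_k}\lesssim\frac{G^c}{G_pG_q}\qquad\text{for }c\in\{i,j\}.
\end{equation}

For any $c\in V$ put $\Phi_t=-\sum_yw(y)\,\alpha(y)^\top M^c(y)\alpha(y)$, summed over $y$ of length $t$. Lemma \ref{sig}(a) gives $\Phi_t\ge0$, and $\Phi_0\le2G^c/(G_pG_q)$. Write $M_k=M^c(y,k)$ and $\mu_k=(M_k)_{ij}$. We have $M_ke_j=M_{k+1}e_i$. Hence the terms linear in $\varphi$ cancel in $\Phi_{t-1}-\Phi_t$, and $(M_k)_{jj}=\mu_{k+1}$, $(M_k)_{ii}=\mu_{k-1}$. Therefore
\[
\Phi_{t-1}-\Phi_t=\sum_yw(y)\sum_{k=0}^b\mu_k\left(\frac{\varphi_{k-1}^2}{w_{k-1}}+\frac{\varphi_k^2}{w_{k+1}}-\frac{2\varphi_{k-1}\varphi_k}{w_k}\right),
\]
where terms containing $\varphi_{-1}$ or $\varphi_b$ are omitted. By \eqref{strict}, the bracket is at least $\eta\varphi_{k-1}^2/w_{k-1}$ and also at least $\eta\varphi_k^2/w_{k+1}$. So $\Phi_t$ is nonincreasing, and each decrement is at most $\Phi_0$. Finally $\mu_{k+1}=s_k$ if $c=j$, and $\mu_k=s_k$ if $c=i$. As $w_{k+1}\lesssim w_k$, this proves \eqref{energy}.
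\end{proof}

Fix a row $r$. For a vector $\rho$, let $W(\rho)$ be the weight of the tables whose $r$-th row $x_r$ equals $\rho$, and let $h(\rho)=\sigma(A\mid x_r=\rho)$. Set $h=0$ where $W=0$. Write $\rho\sim\rho'$ if both have positive $W$ and $\rho-\rho'=e_p-e_q$ for distinct columns $p,q$.

\begin{proposition}\label{row}
$\displaystyle Z\Var_\sigma h(x_r)\lesssim\sum_{\rho\sim\rho'}\min\{W(\rho),W(\rho')\}\,(h(\rho)-h(\rho'))^2.$
\end{proposition}
\begin{proof}
Let $\mathcal E(\rho)$ be the sum of $W(\rho)(h(\rho)-h(\rho'))^2$ over the $\rho'\sim\rho$ with $W(\rho')\ge W(\rho)$. Reveal the cells of row $r$ in order, and decompose the variance accordingly. Fix a cell $(r,p)$ and the values of the earlier cells. Let \emph{slice} $k$ consist of the tables with these values and $x_{rp}=k$. Let $z_k$ be its weight and $h_k$ the mean of $h$ on it. Let $\mathcal E_k$ be the sum of $\mathcal E(\rho)$ over the vectors $\rho$ occurring in it. The sequence $(z_k)$ is unimodal by Lemma \ref{sig}(b). If $k_0$ is a mode, then
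\[
\sum_kz_k(h_k-h_{k_0})^2\le N^2\sum_k\min\{z_k,z_{k+1}\}(h_k-h_{k+1})^2.
\]
So it suffices to show that the $k$-th term on the right is $\lesssim\mathcal E_k+\mathcal E_{k+1}$.

Freeze the earlier cells, freeze $(r,p)$ at $k$, and take $D=d-e_r$ and $q=r$. Then $\Gamma_r$ is slice $k$ and $\Gamma_p+E_{rp}$ is slice $k+1$. On $\Gamma_r$ put $f(x)=h(x_r)$. On the other sets $\Gamma_v$ put $f(x)=h(\rho^\circ)$, where $\rho^\circ$ maximizes $W$ among the vectors $x_r+e_j$ and is chosen as a function of $x_r$. Only the links in row $r$ contribute in Proposition \ref{transport}, and $G^r=G_p$. Hence $z_k(h_k-\bar f_p)^2\lesssim\mathcal E_k$. Jensen's inequality gives $z_{k+1}(\bar f_p-h_{k+1})^2\le\mathcal E_{k+1}$.
\end{proof}

\begin{proposition}\label{weak2}
Let $J\ge2$, $J'=\min\{J-1,\lfloor J/2\rfloor+1\}$ and $H\ge1$. If all models with at most $J'$ columns have expansion $1/H$, then all models with at most $J$ columns satisfy \eqref{weak}.
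\end{proposition}
\begin{proof}
It suffices to find one line such that
\begin{equation}\label{line}
\Var_\sigma\sigma(A\mid\text{entries of the line})\lesssim HK^3\sigma(\partial A)+1/K.
\end{equation}
Indeed, conditioning on the line leaves a fiber of a smaller model, in which the boundary of $A$ is contained in $\partial A$. After at most $2N$ such steps the table is determined, and the law of total variance gives \eqref{weak}. Since $J'$ is nondecreasing in $J$, we may assume that there are exactly $J$ columns.

\emph{Step 1: choice of the line.}
By Lemma \ref{sig}(c) and $K\ge2$, the relation $Z_{uv}>KZ$ is a strict partial order on the columns. Let $j$ be a median of a linear extension. If $Z_{rj}<Z/K$ for a row $r$, then adding $E_{rj}$ shows that $\sigma(x_{rj}<b_{rj})\lesssim1/K$. Similarly, $Z_{jr}<Z/K$ gives $\sigma(x_{rj}>0)\lesssim1/K$. If every row satisfies one of these two conditions, then column $j$ is constant outside an event of probability $\lesssim1/K$, and it satisfies \eqref{line}.

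Otherwise fix a row $r$ with $Z_{rj},Z_{jr}\ge Z/K$, and consider the sets of columns
\[
L=\{v:Z_{rv}>2K^2Z\},\qquad L'=\{v:Z_{vr}>2K^2Z\}.
\]
By Lemma \ref{sig}(c), $Z_{jv}>KZ$ on $L$ and $Z_{vj}>KZ$ on $L'$. Hence $|L|,|L'|\le\lfloor J/2\rfloor\le J'$. We prove \eqref{line} for row $r$ by bounding the sum in Proposition \ref{row}.

Write a pair $\rho\sim\rho'$ as $\rho=\pi+e_p$, $\rho'=\pi+e_q$. The sets of columns
\[
S=\{v:\pi_v=b_{rv}\},\qquad S'=\{v:(\pi+e_p+e_q)_v=0\}
\]
are disjoint and avoid $p,q$. So one of them has at most $\lfloor J/2\rfloor-1$ elements. The reflection $x_{ij}\mapsto b_{ij}-x_{ij}$ exchanges $S$ with $S'$ and $L$ with $L'$. It therefore suffices to treat the pairs with $|S|\le\lfloor J/2\rfloor-1$.

\emph{Step 2: discarding irregular pairs.}
For such a pair, freeze row $r$ at $\pi$ and take $D=d-e_r$. For a column $v\notin S$, the set $\Gamma_v+E_{rv}$ consists of the tables with $x_r=\pi+e_v$. In particular, $G_p$ and $G_q$ are within polynomial factors of $W(\rho)$ and $W(\rho')$. Call the pair \emph{regular} if
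\[
G^v\le K^3\max\{W(\rho),W(\rho')\}\quad\text{for every column }v\notin L\setminus S.
\]
Adding $E_{rp}+E_{rq}$ maps the arrays counted by $G^v$ into $\Omega_{rv}$. If $v\in S$, adding $E_{rp}+E_{rq}-E_{rv}$ maps them into $\F$. So the sum of $G^v$ over all pairs and all columns $v\notin L\setminus S$ is $\lesssim K^2Z$. The irregular pairs thus contribute $\lesssim Z/K$ to the sum in Proposition \ref{row}.

\emph{Step 3: a small set of tables.}
A \emph{block} is the set of all tables that agree with a given table outside a given subtable. It is a fiber of that subtable. If the subtable has at most $J'$ columns, then by hypothesis the lighter side of the block, with ties broken once and for all, has weight $\lesssim Hw(\partial A\cap\text{block})$. Let $\B$ be the union of $\partial A$ and the lighter sides of the following blocks:
\begin{itemize}
\item the $L$-blocks, whose subtable consists of all rows and the columns in $L$;
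\item for each table $x$ and columns $a,a'$, the block of $x$ whose subtable consists of the rows other than $r$ and the columns $\{v:x_{rv}=b_{rv}\}\cup\{a,a'\}$, provided these are at most $J'$ in number.
\end{itemize}
Distinct $L$-blocks are disjoint. For fixed $a,a'$ so are distinct blocks of the second kind, since row $r$ is constant on each. Hence $w(\B^*)\lesssim Hw(\partial A)$.

\emph{Step 4: the test function.}
For a regular pair we define $f:\bigcup_v\Gamma_v\to\{0,1\}$ as follows.
\begin{enumerate}
\item If $x\in\Gamma_v$ for a column $v\notin S\cup L$, then $f(x)=1_A(x+E_{rv})$.
\item If $x\in\Gamma_v$ for $v\in L\setminus S$, then $f(x)$ is the value of $1_A$ on the heavier side of the $L$-block of $x+E_{rv}$.
\item Call $x\in\Gamma_i$, for a row $i$, \emph{open} if $x_{ia}>0$ for some $a\notin S$. Choose such an $a$, in $L\setminus S$ if possible, and put $f(x)=f(x-E_{ia})$.
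\item On all remaining arrays, $f$ is a function of the entries outside the columns $S$, specified below.
\end{enumerate}
Suppose that $x\notin\B^*$ falls under 1, 2 or 3. By Lemma \ref{short}, $1_A$ is constant on the tables within distance $6$ of $x$, and $f(x)$ is this constant.

If $S$ is empty, take the function in 4 to be zero. Otherwise $|S|+2\le J'$. We claim that $f(x)=f(x')$ whenever $x\in\Gamma_i$ and $x'\in\Gamma_{i'}$ are open, lie outside $\B^*$, and agree outside the columns $S$. Let $a,a'$ be their chosen columns. If $x_{ia'}>0$, consider the tables
\[
x-E_{ia'}+E_{ra'}\quad\text{and}\quad x'-E_{i'a'}+E_{ra'}.
\]
If $x_{ia'}=0$, consider instead
\[
x-E_{ia}+E_{ra}\quad\text{and}\quad x'-E_{i'a'}+E_{ia'}-E_{ia}+E_{ra};
\]
the last array is feasible because $b_{ia'}\ge1$. In both cases the two tables have the same row $r$ and agree outside $S\cup\{a,a'\}$. They lie in one block of the second kind and not in $\B$, so they are on the same side. This proves the claim. In 4 we use this common value, or zero if there is no such open array.

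Now consider a link $x,x+E_{iv}$. If $v\in L\setminus S$, the values at its two ends come from the same $L$-block, so they are equal. For other $v$, suppose that neither end lies in $\B^*$. If $v\notin S\cup L$, both values are $1_A(x+E_{rv})$. If $v\in S$, the ends agree outside $S$, and their values are equal by the choice made in 4. Proposition \ref{transport} and regularity therefore give
\[
\min\{W(\rho),W(\rho')\}(\bar f_p-\bar f_q)^2\lesssim K^3\,w(\{x\in\B^*:x_r=\pi\}).
\]
Also $W(\rho)(\bar f_p-h(\rho))^2\le w(\{x\in\B:x_r=\rho\})$, and likewise for $\rho'$. Each $\pi$ and each $\rho$ occurs in at most $N^2$ pairs. So the regular pairs contribute $\lesssim K^3Hw(\partial A)$. Together with Step 2, this proves \eqref{line}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Transposing if necessary, assume $J\le I$. Let $H(J)$ be the least $H\ge1$ such that all models of size at most $N$ with at most $J$ columns have expansion $1/H$. Then $H(1)=1$, because these fibers are single tables. Narrowing does not change the number of columns, so Propositions \ref{weak2} and \ref{boost} give $H(J)\le N^cH(J')$ with an absolute constant $c$. Since $J'<J$ and $J'-2\le(J-2)/2$, we reach one column in $O(\log J)$ steps. Lemma \ref{mix} completes the proof.
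\end{proof}

\begin{example}\rm
A power of the largest bound cannot be avoided, even if multiples of basic moves are allowed. Take uniform $3\times3$ tables with all margins $B$, with bound $1$ on the diagonal and $B$ elsewhere. Every $2\times2$ minor contains a diagonal cell, so each step changes $x_{12}$ by at most $1$. A table is determined by $x_{12}$ and its diagonal, and all eight diagonals occur when $1\le x_{12}\le B-2$. Thus $\Var x_{12}$ has order $B^2$, and the spectral gap is $O(B^{-2})$.
\end{example}

\begin{example}\rm
Positivity of the bounds cannot be weakened to connectivity of the fiber. With bounds in $\{0,1\}$ and all margins $1$, the tables are the perfect matchings of a bipartite graph. For biconvex graphs the basic moves connect them, but the mixing time can be exponential; see \cite{DJM}.
\end{example}

The gap between Theorems \ref{thm1} and \ref{thm2} suggests the following question.

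\begin{problem}\label{prob}
Does every model of size at most $N$ have expansion $N^{-O(1)}$? In particular, does this hold for the uniform distribution?
\end{problem}

\section{Discussions}

The hypothesis under which Rapallo and Yoshida proved connectivity also gives polynomial mixing for the hypergeometric distribution, and quasi-polynomial mixing for all log-concave cell weights. Both bounds hold on every fiber and from every starting table. We have not optimized the exponents. They are too large to prescribe run lengths, and for uniform zero-one tables the bound of \cite{FQW} is much sharper.

By Proposition \ref{boost}, a positive answer to Problem \ref{prob} would follow from \eqref{weak} with $H=N^{O(1)}$. The logarithm in Theorem \ref{thm2} arises only because Proposition \ref{weak2} passes to subtables with about half as many columns.

\end{document}
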